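# Near-Factorial Lower Bounds for Refuting Guarded LP Constraints by Case Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search needed to show that a set of guarded linear precedence constraints admits no linear order of $n$ distinct signs. The solvers considered split cases on conjunctions of precedence constraints and may reuse every failure. This covers resolution over precedence atoms. We construct constraints, each with at most six signs and three guard atoms, for which every such refutation has size $(n!)^{1-o(1)}$. Within this model, generate and test is therefore optimal up to $o(1)$ in the exponent. Both numbers are sharp: five signs per constraint permit size $(n!)^{9/10+o(1)}$, and two guard atoms permit size $(n!)^{399/400+o(1)}$. Four signs and one guard atom already require size $(n!)^{\Omega(1)}$. No complexity-theoretic assumption is used.

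**Subject areas:** linear precedence, constraint based grammars, proof complexity

## 1 Introduction

A linear precedence (LP) constraint such as (1) orders two signs outright. A *guarded* constraint such as (2) orders them once its condition is known to hold.

(1) $\quad x<y$

(2) $\quad$ *if* $x<y$ *then* $u<v$

A sentence orders all its words, so every guard is eventually decided. We ask how much search is needed to find out whether the guards can be decided consistently.

### 1.1 Manandhar's approach

Manandhar (1995) objects to the word order domains of Reape (1996) because they lead to generate and test. He replaces them by a feature logic with precedence constraints, gives a deterministic procedure for checking consistency, and observes that the resulting models can be linearised. He also proposes guards on precedence constraints, as a deterministic substitute for disjunction, but does not develop their logic.

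This leaves two questions:

- With guards present, can a solver built on precedence constraints still decide linearisability with much less search than generate and test?
- If it cannot do so in general, which guards can be admitted?

We answer both for solvers that add case splitting and the recording of failures to Manandhar's logic without immediate precedence. We find exactly which bounds on the arity of constraints and the length of guards allow such a solver to save a fixed power of $n!$.

### 1.2 Other earlier work

Linearisability with guards is NP-complete, since guards express betweenness (Opatrny, 1979). Bodirsky and Kára (2010) classify ordering languages as polynomial or NP-complete. These results do not separate $2^n$ from $n!$.

The closest work is that of Kim and Gonçalves (2013), on satisfying as many ordering constraints as possible. They note that dynamic programming takes about $2^n$ steps for arity three. For arity four they exclude time $2^{o(n\log n)}$, assuming the Exponential Time Hypothesis. Their bound leaves the constant in the exponent open and does not separate arities four, five and six. Hadarean, Horn and King (2015) prove an unconditional bound of $N!$ for a problem with about $2N$ ordered events. Their problem also uses arithmetic, and their solver may use only atoms that occur in the input. Beck and Impagliazzo (2013) obtain nearly exhaustive bounds for Boolean formulas in regular resolution.

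Our lower bounds use precedence alone, allow every precedence atom, and impose no regularity. They do not apply to arbitrary algorithms. For instance, algebraic methods such as those of Tandon (2026) lie outside the model.

## 2 Outline of the results

Consider the cross-serial dependencies of Dutch.

(3) dat Jan Piet Marie zag helpen zwemmen
 'that Jan saw Piet help Marie swim'

The verbs repeat the order of their subjects, as stated in (4). Nested dependencies obey (5) instead.

(4) $\quad$ *if* $N_i<N_j$ *then* $V_i<V_j$

(5) $\quad$ *if* $N_i<N_j$ *then* $V_j<V_i$

Suppose that both are imposed for all $i\ne j$. No guard is entailed, so deterministic solving stops without a clash. Yet no word order is possible. Here one case split reveals the inconsistency. In general, trying all $n!$ orders will do so.

Consider the non-linearisable descriptions on $n$ signs in which every constraint has at most $r$ signs and at most $k$ atoms in its guard. Let $S_{r,k}(n)$ be the least number such that each of them has a refutation of at most that size. Refutations are defined in section 3.

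**Theorem 1 (Trichotomy).** *There is a constant $c>0$ such that the following holds for all fixed $r\ge2$ and $k\ge1$, as $n\to\infty$.*

1. *If $r\le3$ then $S_{r,k}(n)=O(n^22^n)$.*
2. *If $r\ge4$, and either $r\le5$ or $k\le2$, then*
$$(n!)^{c}\le S_{r,k}(n)\le (n!)^{399/400+o(1)}.$$
*For $r\le5$ the upper bound improves to $(n!)^{9/10+o(1)}$.*
3. *If $r\ge6$ and $k\ge3$ then $S_{r,k}(n)=(n!)^{1-o(1)}$.*

Part 1 is the familiar dynamic programme. To our knowledge parts 2 and 3 are new.

The proofs divide a sentence into zones. A precedence constraint between two signs of one zone is a coincidence, and few divisions into zones can produce many coincidences. For the lower bounds we show that every division in a large family produces many coincidences at some node of the refutation. Many nodes are then needed. For the upper bounds we arrange that the solver remembers the order inside zones mainly where coincidences occur, so that it has few states.

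## 3 A logic with guarded LP constraints

**Syntax**

Fix $n\ge2$ signs. An *atom* has the form $x<y$, where $x$ and $y$ are different signs. The *reverse* $\bar a$ of this atom $a$ is $y<x$. A *constraint* has the form
$$\textit{if } a_1\wedge\dots\wedge a_k \textit{ then } a_0,$$
where the $a_i$ are atoms and the guard may be empty. Its *arity* is the number of different signs in it. A *description* is a set of constraints.

**Semantics**

Signs denote distinct objects, and an *order* is a linear order of them. An order entails or disentails every guard, so a constraint is read as an implication. A description is *linearisable* if some order satisfies all its constraints.

A *store* is a set $P$ of atoms, and $L(P)$ is the set of orders satisfying it. We call $P$ *consistent* if $L(P)\neq\emptyset$. We identify a consistent store with its transitive closure, and regard orders as stores. A partial order is the intersection of its linear extensions. Hence, for consistent $Q$, the inclusion $L(Q)\subseteq L(P)$ implies $P\subseteq Q$.

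**Refutations**

A *refutation* of a description is a finite rooted directed acyclic graph with a store at each node, such that:

- the root has the empty store;
- an inner node with store $P$ has one or two children, and every order in $L(P)$ satisfies the store of a child;
- at a leaf with store $P$, some one constraint of the description is violated by every order in $L(P)$.

Its *size* is its number of nodes.

A choice point is a node with two children. Firing a guard is a split on the consequent, whose negative branch is a leaf. Reusing a failure is an edge to an existing node. Transitive closure is free. A resolution refutation from the constraints and the transitivity clauses gives a refutation of the same size: label each clause with the reverses of its atoms.

To *sort* a set of signs is to keep splitting on two of its members that the store does not yet order. This gives a binary tree with one leaf for each admissible order of the set. Sorting all signs refutes any non-linearisable description in size less than $2\,n!$. This is generate and test.

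### 3.1 Two simplifications

Our stores look poorer than Manandhar's. His logic also has features, set membership, set inclusion, first daughters and precedence between domains. The next lemma shows that a store gains nothing from these, as long as its auxiliary variables and features are local to it. It is not needed in the later proofs.

**Lemma 1 (Stores).** *Let $\phi$ be a constraint in the guard-free logic of Manandhar (1995, section 4), whose variables include the signs. The orders $\sigma$ for which $\phi\ \&\ \sigma$ is satisfiable form a set $L(P)$.*

*Proof.* If there are none, take a cyclic $P$. Otherwise let $P$ be their intersection. Choose a model for each of them and form the direct product of these models. Interpret features coordinatewise. For each precedence symbol $p$, let $e$ precede $e'$ if $e\ne e'$ and they are related by $p^*$ in every coordinate. Each primitive of the logic holds in the product if it holds in all factors. So the product satisfies $\phi$, and it orders the signs by $P$.

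Now add the atoms of any $\tau\in L(P)$ to the precedence relation. No cycle arises, since it would shorten to a cycle of $\tau$. Precedence occurs only positively in $\phi$, so $\phi$ still holds. ∎

Our splits may also be simplified. A refutation is *comparing* if every inner node, with store $P$, has two signs $x,y$ and children with stores $P',P''$ such that
$$L(P\cup\{x<y\})\subseteq L(P'),\qquad L(P\cup\{y<x\})\subseteq L(P'').$$
The two children may coincide.

**Lemma 2 (Splits).** *A refutation of size $S$ yields a comparing refutation of size at most $n^2S$.*

*Proof.* If one child alone covers $L(P)$, compare any two signs and use that child for both answers. Otherwise both children $P',P''$ are consistent and $P'$ is non-empty. Test the fewer than $n^2$ atoms of $P'$ in turn, adding each to the store. At the first failure go to $P''$. If none fails, go to $P'$. ∎

## 4 Some generic tools

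### 4.1 Zones and clusters

A *zoning* is a map $\rho$ from the signs to the integers. A consistent store $P$ *respects* $\rho$ if $\rho(x)\le\rho(y)$ for every atom $x<y$ of $P$. Such an atom is *tight* if $\rho(x)=\rho(y)$. The *clusters* of $P$ are the connected components of the graph of its tight atoms. Note that the atoms of $P$ which are not tight hold in every order respecting $\rho$.

**Lemma 3 (Clusters).** *Let $P$ be a consistent store.*

1. *The zonings that $P$ respects give at most $16^n$ different partitions into clusters.*
2. *Suppose that an order in $L(P\cup\{x<y\})$ respects $\rho$, and that $L(P\cup\{x<y\})\subseteq L(P')$. Then each cluster of $P'$ lies within a cluster of $P$, or within the union of the clusters of $x$ and $y$ in $P$.*

The use of degrees in part 1 is borrowed from the study of triangulations of root polytopes (Postnikov, 2009).

*Proof.* 1. For each zoning choose a spanning forest of its tight atoms. Record the in-degree and the out-degree of every sign in this forest. Each of the two degree vectors has sum less than $n$, so there are at most $4^n\cdot4^n$ records.

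Let $\rho,\rho'$ have forests $F,F'$ with the same record. The following sums depend only on the degrees, so
$$\sum_{(u<v)\in F'}\bigl(\rho(v)-\rho(u)\bigr)=\sum_{(u<v)\in F}\bigl(\rho(v)-\rho(u)\bigr)=0.$$
All terms on the left are non-negative. Hence $F'$ is tight for $\rho$. By symmetry $F$ is tight for $\rho'$, and the two partitions agree.

2. Let $u<v$ be a tight atom of $P'$ that is not in $P$. It belongs to the closure of $P\cup\{x<y\}$, so $u\le x$ and $y\le v$ in $P$. Then $\rho(u)\le\rho(x)\le\rho(y)\le\rho(v)=\rho(u)$. Thus $u$ is in the cluster of $x$ and $v$ is in the cluster of $y$. ∎

### 4.2 Parity constraints

Both lower bounds encode the parity contradiction of Tseitin (1968) on an expander, as used by Urquhart (1987).

Let $G$ be a $\Delta$-regular graph on a set $V$ of $N$ vertices, with one vertex distinguished. A *value* of a vertex is a labelling of its edges by 0 and 1. The sum must be odd at the distinguished vertex and even elsewhere. Each vertex has $s=2^{\Delta-1}$ values, which we number $0,\dots,s-1$.

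A *conflict* consists of two adjacent vertices and a value for each, such that the values disagree on the common edge. Every assignment of values to all vertices contains a conflict. Otherwise the sum over all vertices would be odd while counting each edge twice.

**Lemma 4 (Safe assignments).** *For every $\delta\in(0,1)$ there is a $\Delta$ such that, for all large $N$, there are a $\Delta$-regular graph on $N$ vertices and a family of partial assignments, called safe, with these properties:*

- *the empty assignment is safe, and so is every restriction of a safe assignment;*
- *a safe assignment contains no conflict;*
- *a safe assignment extends to a safe assignment on any larger set of at most $(1-\delta)N$ vertices.*

This is the usual robber strategy for parity constraints; see Galesi, Talebanfard and Torán (2020).

*Proof.* Take an even $\Delta\ge81/\delta^2$. By Friedman (2008), for all large $N$ there is a simple $\Delta$-regular graph in which every adjacency eigenvalue but the first has absolute value at most $2\sqrt\Delta$. This graph is connected. By the mixing lemma (Alon and Chung, 1988), the number of edges between disjoint sets $A,B$ is at least
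$$\Delta|A||B|/N-2\sqrt{\Delta|A||B|}.$$
Put $h=3N/\sqrt\Delta\le\delta N/3$. Then any two disjoint sets of at least $h$ vertices are joined by an edge.

Let $|U|\ge3h$. If every component of $G[U]$ had fewer than $h$ vertices, some union of components would have between $h$ and $2h$ vertices and no edge to the rest of $U$. So some component has at least $h$ vertices, and it is unique. Call it $\mathrm{big}(U)$. By uniqueness, $U'\subseteq U$ implies $\mathrm{big}(U')\subseteq\mathrm{big}(U)$ whenever $|U'|\ge 3h$.

Let $|A|\le(1-\delta)N$. Call an assignment on $A$ safe if it is induced by a labelling of all edges whose parity is wrong at exactly one vertex, and that vertex lies in $\mathrm{big}(V\setminus A)$. The zero labelling shows that the empty assignment is safe. Closure under restriction and absence of conflicts are immediate.

To extend from $A$ to $A'$, take a path inside $\mathrm{big}(V\setminus A)$ from the wrong vertex to $\mathrm{big}(V\setminus A')$, and flip its labels. This moves the wrong vertex and changes no value on $A$. ∎

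## 5 Lower bounds

Both proofs follow the restriction method of proof complexity (Beame and Pitassi, 1996). Zonings play the part of restrictions.

### 5.1 Six signs

**Theorem 2 (Six signs).** *For every $\varepsilon>0$ and all large $n$ there is a non-linearisable description on $n$ signs whose refutations all have size at least $(n!)^{1-\varepsilon}$. It has $O(n^3)$ constraints, each with at most six signs and three guard atoms.*

*Proof.* We may assume $\varepsilon<1$. Put $\delta=\varepsilon/4$, take $\Delta$ from Lemma 4, and set
$$M=\lceil1/\delta\rceil,\quad \ell=Ms,\quad D=\lfloor\delta n/\ell\rfloor,\quad J=D\ell,\quad N=n-J-1 .$$

*The description.* The signs are *markers* $m_0,\dots,m_J$ and one sign $x_v$ for each vertex $v$ of the graph of Lemma 4. When $x_v$ stands between $m_j$ and $m_{j+1}$, we say that $v$ has value $j\bmod s$. Coding values by gaps between markers follows Kim and Gonçalves (2013). Here each value recurs in many gaps.

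We impose (6) for all $j<J$ and all $v$. We impose (7) for all $i,j<J$ such that value $i\bmod s$ of $u$ conflicts with value $j\bmod s$ of $v$.

(6) $\quad m_j<m_{j+1},\qquad m_0<x_v,\qquad x_v<m_J$

(7) $\quad$ *if* $m_i<x_u\ \wedge\ x_u<m_{i+1}\ \wedge\ m_j<x_v$ *then* $m_{j+1}<x_v$

An order satisfying (6) gives every vertex a value. It therefore contains a conflict and violates (7).

Take a refutation of size $S$ and make it comparing. Consider the $D^N$ zonings with
$$\rho(m_j)=\lfloor j/\ell\rfloor,\qquad \rho(x_v)\in\{0,\dots,D-1\}.$$
Call a cluster *loose* if it has no marker and at most $M$ signs. Call a vertex $v$ *bound* if the cluster of $x_v$ is not loose.

*Claim.* For each of these zonings $\rho$, some node has a consistent store that respects $\rho$ and has more than $(1-\delta)N-2M$ bound vertices.

Suppose not. We walk down from the root. At a node with store $P$ we keep an order $\sigma\in L(P)$ which respects $\rho$, satisfies (6), and gives a safe assignment to the bound vertices. At the root no vertex is bound, and we place each $x_v$ in the gap after the first marker of its zone.

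Given two signs $x,y$, we *adjust* $\sigma$ as follows. Let $A$ consist of the bound vertices and the vertices whose signs lie in the clusters of $x$ and $y$. Then $|A|\le(1-\delta)N$, so the safe assignment extends to a safe assignment $\alpha$ on $A$. Treat each of these two clusters that is loose in turn. Suppose that it lies in zone $d$ and that $\sigma$ lists its signs as $x_{v_0},x_{v_1},\dots$. Move each $x_{v_i}$ to the place directly after the marker with index
$$d\ell+is+\alpha(v_i).$$
Since $i<M$, this marker is in zone $d$.

The new order respects $\rho$, satisfies (6), and gives the values $\alpha$ on $A$. It is still in $L(P)$, because the internal order of every cluster is unchanged.

At an inner node we adjust for the two signs compared there, and move to the child selected by the adjusted order. By Lemma 3(2), every vertex bound at the child is in $A$. So the invariant is kept.

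At a leaf, the violated constraint cannot be in (6). It is an instance of (7), for some $u$ and $v$. Adjusting for $x_u$ and $x_v$ gives an order in $L(P)$ in which their values do not conflict. This order satisfies the constraint, which is a contradiction. The claim follows.

*Counting.* Assign to each zoning a node given by the claim, together with the partition into clusters there. By Lemmas 2 and 3(1), at most $n^2S\cdot16^n$ pairs occur.

Each of these partitions has at most $\delta N+2M$ loose clusters. It has at most $N/M\le\delta N$ other clusters without a marker. A zoning is constant on clusters, and the zones of markers are fixed. So a pair is assigned to at most $D^{2\delta N+2M}$ zonings, and
$$n^2S\cdot16^n\ \ge\ D^{(1-2\delta)N-2M}.$$
For fixed $\delta$ we have $D=\Theta(n)$ and $N\ge(1-\delta)n-1$. Hence $\log S\ge(1-3\delta)\,n\log n-O(n)$, which proves the theorem. ∎

### 5.2 Four signs

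A constraint of the form (2) cannot test the gaps of two signs as (7) does. This raises the question:

> *Do guards with a single atom avoid factorial growth?*

They do not. We let the order choose which signs represent which vertex.

**Theorem 3 (Four signs).** *There is a $c>0$ such that, for all large $n$, some non-linearisable description on $n$ signs has only refutations of size at least $(n!)^c$. Its constraints have at most one guard atom, and hence at most four signs.*

*Proof.* Use Lemma 4 with $\delta=1/4$. Every vertex takes part in the same constant number $\kappa=\Delta s^2/2$ of conflicts.

*Sites and groups.* Create a *site* for each vertex and for each conflict, and number the sites $1,2,\dots$. Let $c_0(v)$ be the site of the vertex $v$, and let $c_1(v),\dots,c_\kappa(v)$ be the sites of its conflicts.

A *group* is a list of vertices along which every $c_j$ is strictly monotone. Put
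$$q=\Bigl\lfloor\bigl(N/(8\Delta+8)\bigr)^{1/2^{\kappa}}\Bigr\rfloor .$$
Every set of more than $N/8$ vertices contains a group of length $q$. Indeed, it contains an independent set of size at least $N/(8\Delta+8)$, on which every $c_j$ is injective. List this set by $c_0$. Any sequence of $a$ distinct numbers has a monotone subsequence of length at least $\sqrt a$ (Erdős and Szekeres, 1935), and we apply this to $c_1,\dots,c_\kappa$ in turn.

We can therefore partition the vertices into groups of length $q$ and at most $N/8$ groups of length one.

*The description.* Each site $i$ has a marker $m_i$. Each group has as many *tokens* as vertices. A token $t$ consists of signs $t_j^-,t_j^+$ for $0\le j\le\kappa$, which form its $j$-th *interval*. Given $n$, we take the largest $N$ that fits and add unused sites to reach exactly $n$ signs. Thus $N=\Theta(n)$.

An *option* for $t$ is a pair $(v,\alpha)$, where $v$ is in the group of $t$ and $\alpha$ is a value of $v$. The option puts the $j$-th interval in one of three positions at the marker $m_i$, where $i=c_j(v)$:

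- *left*: both ends are in the gap just before $m_i$;
- *covering*: $t_j^-$ is in the gap just before $m_i$, and $t_j^+$ is in the gap just after it;
- *right*: both ends are in the gap just after $m_i$.

Interval 0 is always covering. For $j\ge1$, let $\beta$ be the value of $v$ in the conflict at site $i$. The interval is covering if $\alpha=\beta$. If $c_j$ increases along the group, it is left for $\alpha<\beta$ and right for $\alpha>\beta$. If $c_j$ decreases, left and right are exchanged. Groups of length one count as increasing.

A *$t$-atom* is an atom between a sign of $t$ and a marker, in either direction. Each option decides all $t$-atoms. In an order, $t$ *realises* the option if the $t$-atoms are decided in the same way.

List the options of $t$ first by the place of $v$ in the group and then by $\alpha$. Along this list every sign of $t$ moves monotonically through the gaps. So the options that make a given $t$-atom true form an initial or final segment of the list.

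We impose (8) for all consecutive sites. We impose (9) for all $t$-atoms $a,a'$, possibly equal, that are not both true in any option of $t$. We impose (10) for all $i,j$ and all tokens $t\ne u$.

(8) $\quad m_i<m_{i+1}$

(9) $\quad$ *if* $a$ *then* $\overline{a'}$

(10) $\quad$ *if* $t_i^-<u_j^+$ *then* $t_i^+<u_j^-$

Suppose that an order satisfies these. By (9), the segments belonging to the true $t$-atoms are non-empty and intersect pairwise. They therefore have a common member, and $t$ realises that option. By (10), no marker is covered by two tokens. Interval 0 then forces the tokens of a group to take different vertices. So every vertex is taken exactly once and receives a value. Some conflict occurs, and its marker is covered twice. Hence the description is not linearisable.

*The walk.* Take a refutation of size $S$ and make it comparing. A *placement* chooses, in each group, a bijection $t\mapsto v(t)$ from tokens to vertices. Its zoning is
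$$\rho(m_i)=i,\qquad \rho(t_j^\pm)=c_j(v(t)).$$
A zone contains a marker and at most two intervals, which belong to different tokens. Call a token *bound* if one of its signs shares a cluster with a sign outside the token.

We claim that, for each placement, some consistent store respects $\rho$ and has at least $N/2$ bound tokens. Suppose not. We walk down from the root, keeping an order $\sigma\in L(P)$ such that:

- $\sigma$ respects $\rho$, and $t_j^-<t_j^+$ for all $t$ and $j$;
- for some safe $\alpha$ on the vertices of the bound tokens, each bound token $t$ realises $(v(t),\alpha(v(t)))$;
- the intervals of the bound tokens are pairwise disjoint.

At the root no token is bound, so such an order exists.

The last two properties can be extended to any two further tokens. First extend $\alpha$, which is possible since $N/2+2\le3N/4$. Then move the intervals of the new tokens one at a time. According to its option, an interval goes to the left end of its zone, directly around the marker, or to the right end of its zone.

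An interval at the end of a zone is disjoint from the other interval there. An interval directly around a marker could meet another only if that one also covered the marker. Among the tokens already treated, this would be a conflict in $\alpha$. So disjointness is kept. The moved tokens are not bound, so their only tight atoms have the form $t_j^-<t_j^+$. Hence the new order is in $L(P)$.

At an inner node we do this for the tokens, if any, of the two signs compared, and move to the selected child. By Lemma 3(2), no other token becomes bound. At a leaf we do it for the tokens in the violated constraint, of which there are at most two. The resulting order satisfies that constraint, which is a contradiction. The claim follows.

*Counting.* Fix a partition into clusters with at least $N/2$ bound tokens. Form a graph on the tokens and one extra node $*$, which owns all markers. Join two nodes if they own signs in a common cluster. Choose a root in each component, taking $*$ in its own. Let $T$ be the set of tokens that are not roots. No bound token is isolated, so $|T|\ge N/4$.

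A placement that gives this partition is determined by its restriction to the tokens outside $T$. To see this, work outwards from the roots. A shared cluster reveals $c_j(v(t))$ for some $j$, and $c_j$ is injective on the group of $t$.

If group $\gamma$ has $\nu_\gamma$ tokens in $T$, the partition thus arises from at most a fraction $\prod_\gamma1/\nu_\gamma!$ of the placements. Groups of length one contain at most $N/8$ tokens. Groups of length $q$ with $\nu_\gamma<q/16$ contain at most $N/16$ tokens of $T$. So at least $N/16$ tokens of $T$ lie in groups with $\nu_\gamma\ge q/16$. As $\nu!\ge(\nu/e)^\nu$, the fraction is at most $(16e/q)^{N/16}$ for large $n$.

By the claim and Lemmas 2 and 3(1),
$$n^2S\cdot16^n\ \ge\ \bigl(q/(16e)\bigr)^{N/16}.$$
Since $N=\Theta(n)$ and $q=n^{\Omega(1)}$, we obtain $\log S=\Omega(n\log n)$. ∎

## 6 Constraint solving

We now show that the parameters of Theorem 2 cannot be lowered.

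A *forbidden chain* is an ordering $u_1<\dots<u_j$ of the signs of a constraint of arity at most five that violates the constraint. Its *links* are the atoms $u_i<u_{i+1}$. A store that contains all the links can be a leaf.

### 6.1 Three signs

We use the dynamic programme of Held and Karp (1962). For a set $Y$, take the store saying that $Y$ precedes all other signs. Scan the other signs to find the first, say $x$. During the scan, remember only $Y$ and that the current candidate precedes the other signs scanned. If the resulting store contains a forbidden chain, stop. Otherwise pass to the store for $Y\cup\{x\}$.

Starting from $Y=\emptyset$, this uses $O(n^22^n)$ nodes. A forbidden chain with two or three signs is detected when its second sign is selected. A path that reached the set of all signs would therefore spell out a linearisation. For a non-linearisable description of arity at most three, the graph is thus a refutation.

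### 6.2 Five signs

**Theorem 4 (Five signs).** *Every non-linearisable description on $n$ signs with constraints of arity at most five has a refutation of size $n^{9n/10}(\log n)^{2n}\,2^{O(n)}$.*

Let $n$ be large, and put
$$K=\lceil n^{9/10}\rceil,\qquad b=\lceil n/K\rceil,\qquad \lambda=\lceil\log_2n\rceil,\qquad g=\lceil K/\lambda^2\rceil .$$
Fix sizes for the zones $1,\dots,K$, each at most $b$ and with sum $n$. We use only zonings with these sizes. Every order respects exactly one of them.

Divide the zones into consecutive runs, alternately a *core* of $\lambda g$ zones and a *buffer* of $2g$ zones. The last run may be shorter. Since $Kb\le2n$, a core contains at most $4n/\lambda$ signs. So do all the buffers together. A set of this size has at most $2^{4n}$ orders.

A *state* is a triple $(\rho,X,\tau)$. Here $\rho$ is a zoning, $X$ is a set of signs containing those in the buffers, and $\tau$ is an order of $X$ that respects $\rho$. The store of the state is
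$$Q=\tau\cup\{x<y:\rho(x)<\rho(y)\}.$$
The state is *dead*, and is a leaf, if $Q$ contains a forbidden chain. Otherwise it is *live*. An atom is *open* if neither it nor its reverse is in $Q$.

The solver first finds the zoning. It repeatedly selects the first remaining sign, as in section 6.1, and remembers the zones of the selected signs but not their order within a zone. It then sorts the signs in the buffers. With $K^n2^{O(n)}$ nodes it reaches states in which $|X|\le4n/\lambda$.

Let $\pi$ be an order of the signs of one core that agrees with $Q$. A *witness* for $\pi$ is a forbidden chain with a distinguished link $u<u'$ such that:

- all other links are in $Q\cup\pi$;
- $Q\cup\pi$ does not order $u$ and $u'$, so that they share a zone;
- every other sign of the chain is more than $g$ zones away from that zone.

Call $\pi$ *quiet* if it has no witness and $Q\cup\pi$ contains no forbidden chain.

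**Lemma 5 (Progress).** *If every core has a quiet order in a live state, then some order in $L(Q)$ contains no forbidden chain.*

*Proof.* Combine $Q$ with one quiet order for each core. This gives an order $\sigma$ of all signs. Suppose that $\sigma$ contains a forbidden chain. The chain has an open link, since the state is live. Each open link lies in one zone of a core. The open links do not all lie in one core, since the order of that core is quiet.

Take open links in two different cores. They use four signs, so the chain has at most one further sign $y$. Their zones are more than $2g$ apart. If $y$ lies in one of the two cores, distinguish the link in the other. If $y$ lies elsewhere, distinguish a link more than $g$ zones from $y$. If there is no $y$, distinguish either link.

The core of the distinguished link contains no other sign of the chain. All remaining open links therefore lie in the other of the two cores. So the chain is a witness for the order of that core, which is a contradiction. ∎

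For a non-linearisable description, the following rule thus applies to every live state.

> **(Witness)** Choose a core with no quiet order and sort it, obtaining $\pi$. If $Q\cup\pi$ contains a forbidden chain, stop. Otherwise choose a witness for $\pi$, and add its signs to $X$ to form $X'$. Sort $X'$, obtaining $\tau'$. Pass to the state $(\rho,X',\tau')$, forgetting the rest of $\pi$.

An application has at most $2^{4n}n^5$ outcomes and uses $2^{O(n)}$ nodes. At least one end of the distinguished link is new to $X$, so the process terminates. The order $\tau'$ extends $\tau$ and contains all the other links of the witness. Equal states are represented by one node.

It remains to count the states. The random ranking below is the device of Paturi, Pudlák and Zane (1999).

**Lemma 6 (Few states).** *From any collection of states with $|X|\le n_0$, rule (Witness) reaches at most $K^nb^{n_0}\lambda^{2n}2^{O(n)}$ live states.*

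*Proof.* Fix one derivation of each live state reached. Let step $i$ of the derivation use a witness with set of signs $W_i$, of which $f_i\ge1$ are new to $X$. Let $z_i$ be a new end of its distinguished link. Let $Z$ be the set of all the $z_i$, and put $\mu=\sum_i f_i$. We count the states with a given $\mu$.

Only one member of $Z$ is new at step $i$, so $|W_i\cap Z|\le6-f_i$. Rank all signs uniformly at random. Call $z_i$ *late* if it is ranked last in $W_i\cap Z$. This has probability at least $1/(6-f_i)\ge f_i/9$.

The number of late signs has mean at least $\mu/9$ and is at most $n$. It is therefore at least $\mu/9-1$ with probability at least $1/n$. So one fixed ranking gives that many late signs for at least a fraction $1/n$ of the states. We encode these states.

First specify $X$, $Z$ and the late signs, in one of at most $4^n$ ways. Then list the signs outside $Z$, followed by those in $Z$, each part in order of rank. For each sign give its zone. For a sign in $X$, also give its place in $\tau$ among the signs of $X$ already listed in that zone. There are at most $b$ such places.

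We show that a late sign $z$ has at most $2\lambda^2$ possible zones, given the earlier data. Call an integer $d$ *barred* if some forbidden chain containing $z$ has these properties:

- its other signs are in $X$ and have been listed;
- its links not involving $z$ are in $\tau$;
- the sign before $z$, if any, has zone less than $d$;
- the sign after $z$, if any, has zone greater than $d$.

The earlier data determine which integers are barred. Since the state is live, $\rho(z)$ is not barred.

Since $z$ is late, all other signs of its witness have been listed. Suppose that the distinguished link is $z<u'$. Then $u'$ has zone $\rho(z)$, and the sign before $z$, if any, has zone less than $\rho(z)-g$. So the $g$ integers just below $\rho(z)$ are barred. If the distinguished link is $u<z$, the $g$ integers just above $\rho(z)$ are barred in the same way.

Two unbarred integers of the same one of these two kinds differ by more than $g$. Since $K/g\le\lambda^2$, there are at most $\lambda^2$ zones of each kind.

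The number of states with the given $\mu$ is therefore at most
$$n\cdot4^n\cdot K^{\,n-\mu/9+1}\cdot(2\lambda^2)^n\cdot b^{\,n_0+\mu}.$$
Now $b\le2n^{1/10}\le2K^{1/9}$, so $b^\mu K^{-\mu/9}\le2^n$. Summing over $\mu\le n$ gives the lemma. ∎

*Proof of Theorem 4.* Apply Lemma 6 with $n_0=4n/\lambda$, so that $b^{n_0}\le2^{4n}$. Each live state contributes $2^{O(n)}$ nodes, and $K^n\le2^nn^{9n/10}$. ∎

The construction also gives a deterministic algorithm. Quiet orders can be found by enumeration in time $2^{O(n)}$ per state. Either the refutation is completed or Lemma 5 supplies a linearisation. So linearisability for arity at most five can be decided in time $(n!)^{9/10+o(1)}$.

### 6.3 Handling guards with two atoms

**Theorem 5 (Two guard atoms).** *Every non-linearisable description on $n$ signs with at most two atoms in each guard has a refutation of size $n^{399n/400}\,2^{O(n)}$.*

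*Proof.* Constraints of arity at most five give forbidden chains as before. Any other constraint is violated exactly when three atoms on disjoint pairs of signs all hold. We call these atoms a *forbidden triple*.

We use the states of section 6.2 and reach the initial states in the same way. A state is now also dead if its store contains a forbidden triple.

In a live state, call a triple *active* if $Q$ contains the reverse of none of its atoms. Its *degree* is its number of open atoms, which is 1, 2 or 3. Its *support* is the set of signs outside $X$ in its open atoms. The support has between one and six members.

Go through the active triples in order of increasing degree. *Select* each one whose support is disjoint from the supports already selected. Let $H_d$ be the union of the selected supports of degree $d$. By construction:

(11) $\quad$ the support of every active triple of degree $d$ meets $H_1\cup\dots\cup H_d$.

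While a live state has an active triple, we apply the following rule.

> **(Triples)** If at least $n/40$ triples are selected, call the state *crowded* and sort all signs. Otherwise add $H_1\cup H_2\cup H_3$ to $X$ and sort the enlarged set.

The first case ends in leaves. In the second case, by (11), the support of every triple that stays active shrinks. An inactive triple never becomes active. So after at most six applications a live state has no active triple.

At that point $|X|\le n_0$, where $n_0=4n/\lambda+36n/40$. Every order in $L(Q)$ now avoids the forbidden triples. By Lemma 5 we can finish with rule (Witness).

The second case of (Triples) forgets nothing, so its outcomes in each of the six rounds are distinct states. There are at most $K^n2^nb^{n_0}$ states with $|X|\le n_0$. Together with Lemma 6, this bounds everything except the trees below crowded states by
$$K^nb^{n_0}\lambda^{2n}2^{O(n)}=n^{(99/100+o(1))n}.$$

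We now encode a crowded state. Choose one sign from each selected support, forming a set $Z$. The triple of a sign $z\in Z$ contains at most four other members of $Z$. This is because the partner of $z$ in its atom is either in $X$ or in the same support. A digraph of out-degree at most four can be coloured with nine colours. So there is a set $Z'\subseteq Z$ of at least $n/360$ signs, none of whose triples contains a second member of $Z'$.

Specify $X,H_1,H_2,H_3$ and $Z'$. For each $z\in Z'$, specify whether it is the left or the right end of its atom. This can be done in $2^{O(n)}$ ways. Give the zones of the signs outside $Z'$, and give $\tau$ in one of at most $b^{|X|}$ ways. We claim that these data determine the zone of each $z\in Z'$.

Let $z\in H_d$, and suppose that it is the left end of its atom. Consider all forbidden triples with an atom of the form $z<u$ such that:

- the five signs other than $z$ are outside $Z'$;
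- neither of the other two atoms has its reverse in $Q$;
- fewer than $d$ of those two atoms are open, and the open ones have no sign in $H_1\cup\dots\cup H_{d-1}$.

The data determine this family. Each of its members has $\rho(u)\le\rho(z)$. Otherwise $z<u$ would be in $Q$, and the triple would either make the state dead or contradict (11). The selected triple of $z$ belongs to the family and has $\rho(u)=\rho(z)$. Hence $\rho(z)$ is the largest value of $\rho(u)$ in the family. The case of a right end is symmetric.

So there are at most $2^{O(n)}K^{n-n/360}b^{|X|}$ crowded states for each size of $X$. Sorting all signs below one of them has at most $b^{n-|X|}$ outcomes. The total size of these trees is at most
$$2^{O(n)}(Kb)^nK^{-n/360}\le2^{O(n)}n^{\,n-n/400}.\qquad∎$$

*Proof of Theorem 1.* Part 1 is section 6.1. Part 2 follows from Theorems 3, 4 and 5. Part 3 follows from Theorem 2 and the bound $2\,n!$ of section 3. ∎

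## 7 Conclusions

We have located the point at which guards remove the advantage of precedence constraints over generate and test. It concerns solvers that split on, and record, conjunctions of precedence constraints between distinct signs. With at most five signs per constraint, or at most two atoms per guard, such a solver can always save a fixed power of $n!$. With six signs and three guard atoms it cannot. Guards of the simple form (2) already rule out refutations of size $2^{O(n)}$.

These are worst-case results, and the hard descriptions are not drawn from any natural language. Two questions remain open. The first is the exact exponent in part 2 of Theorem 1, where our constant $c$ is very small. The second is whether the lower bounds survive when stores may also contain immediate precedence.
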